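# A short proof of the oracle property of group SCAD in high dimensional regression models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Group SCAD; High dimension; Local minimizer; Moment bound; Oracle property

## Abstract

We give a short, self-contained proof of the theorem of Guo, Zhang, Wang and Wu that the oracle estimator is a local minimizer of the group SCAD criterion with probability tending to one. We assume independent centered errors with bounded $2k$th moments, bounded group sizes, and their conditions on the design, the signal and the tuning parameter. The proof controls a single random vector and also gives a finite sample bound.

## 1. Introduction

Penalized least squares selects variables and estimates their coefficients in one step. Fan and Li (2001) introduced the SCAD penalty, which is linear near the origin and constant far from it. Its benchmark is the oracle estimator, the least squares fit on the relevant predictors alone. Working under conditions from Zhao and Yu (2006), Kim et al. (2008) showed that this estimator is asymptotically a local minimizer of the SCAD criterion, even with polynomially many predictors.

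Predictors often come in groups that should enter or leave the model together. Yuan and Lin (2006) developed the group LASSO for this purpose, and Wang et al. (2007) the group SCAD. Huang et al. (2012) gave conditions under which the related group MCP estimator equals the oracle estimator. Guo et al. (2015) extended the theorem of Kim et al. to the group SCAD. Their proof invokes second order optimality conditions and then treats the relevant and irrelevant groups separately, each with its own matrix calculation, threshold and union bound.

Several ideas from other work help to shorten the argument. For non-grouped penalties, Fan et al. (2014) assumed that the signals exceed $(a+1)\lambda$, so that the estimation error only has to be compared with the tuning parameter $\lambda$. Local minimality can be checked by expanding the criterion directly, as Shin and Park (2026) do for the SCAD in fixed dimension. The sum of a coefficient vector and its residual correlations is the basic variable of primal dual active set algorithms (Huang et al., 2021). The moment inequality we need is classical (Whittle, 1960), as is its proof by multinomial expansion; see Hsu (2020) for a version credited to Kannan.

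In this paper, we merge the two halves of the proof into one. The estimation error of the oracle estimator and its residual correlations have disjoint supports, so their sum $z$ records both. A bound on $z$ gives local minimality, and Pythagoras' theorem shows that every coordinate of $z$ is a linear form in the errors with small norm. No optimality theorem or matrix inversion is needed, and the moment inequality is proved in one display.

## 2. The group SCAD and its oracle property

We fix the notation and assumptions, and then state and prove the theorem.

The model has $p$ disjoint groups of predictors:

$$Y=X\beta^*+\epsilon=\sum_{j=1}^{p}X_j\beta_j^*+\epsilon. \tag{1}$$

Here $X_j$ is a nonrandom $n\times d_j$ matrix with columns $X_{jl}$, and $\epsilon_1,\dots,\epsilon_n$ are independent with mean zero. Guo et al. (2015) leave independence and centering implicit; Section 3.2 shows that neither can simply be dropped. We write $\|\cdot\|$ for the Euclidean norm. The group SCAD criterion is

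$$Q(\beta)=\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^p p_\lambda(\|\beta_j\|),\qquad
p_\lambda(t)=\int_0^t\min\Big\{\lambda,\frac{(a\lambda-s)_+}{a-1}\Big\}\,ds, \tag{2}$$

where $\lambda>0$ and $a>2$ is fixed. Thus $p_\lambda(t)=\lambda t$ on $[0,\lambda]$, and $p_\lambda$ is constant on $[a\lambda,\infty)$.

Number the groups so that $\beta_j^*\ne0$ exactly when $j\le q$, and put $X^{(1)}=(X_1,\dots,X_q)$. The oracle estimator $\hat\beta^o$ minimizes $\|Y-X\beta\|$ subject to $\beta_j=0$ for $j>q$. We write $p_n,q_n,\lambda_n$ when the dependence on $n$ matters.

The regularity conditions of Guo et al. are as follows, with positive constants $M_1,M_2,M_3,D$ independent of $n$.

(A1) $\|X_{jl}\|^2\le nM_1$ for all $j,l$.

(A2) $\|X^{(1)}\alpha\|^2\ge nM_2\|\alpha\|^2$ for all $\alpha$.

(A3) $q_n=O(n^{c_1})$, where $0<c_1<1$.

(A4) $\min_{j\le q_n}\|\beta_j^*\|\ge M_3n^{-(1-c_2)/2}$, where $c_1<c_2\le1$.

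(A5) $d_j\le D$ for all $j$.

Condition (A2) makes $\hat\beta^o$ unique. Condition (A5) is their condition $d_j=O_p(1)$, which they use uniformly in $j$, written for a nonrandom design. We do not need (A3).

**Theorem 1.** *Let the errors be independent and centered, with $E\epsilon_i^{2k}\le\sigma^{2k}$ for a fixed integer $k\ge1$ and a constant $\sigma>0$. Assume* (A1), (A2) *and* (A5), *and put $M=\max(M_1,1/M_2)$. If $\|\beta_j^*\|\ge(a+1)\lambda$ for all $j\le q$, then*

$$\Pr(\hat\beta^o\text{ is not a local minimizer of }Q)\le e\,(2k)!\;pD\Big(\frac{DM\sigma^2}{n\lambda^2}\Big)^{k}. \tag{3}$$

*In particular, $\hat\beta^o$ is a local minimizer of $Q$ with probability tending to one if* (A1), (A2), (A4), (A5) *hold and*

$$\lambda_n=o(n^{-(1-c_2)/2}),\qquad p_n/(\sqrt n\lambda_n)^{2k}\to0. \tag{4}$$

**Proof.** Put

$$\delta=\hat\beta^o-\beta^*,\qquad r=Y-X\hat\beta^o,\qquad z=\delta+X^{\mathrm T}r/n .$$

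Then $\epsilon=X\delta+r$ is the least squares decomposition of $\epsilon$ into its fit on $X^{(1)}$ and a residual orthogonal to $X^{(1)}$. Hence $z$ is linear in $\epsilon$, with $z_j=\delta_j$ for $j\le q$ and $z_j=X_j^{\mathrm T}r/n$ for $j>q$.

*Step 1: small $z$ gives a local minimum.* Suppose that $\|z_j\|<\lambda$ for all $j$. Then $\|\hat\beta_j^o\|>a\lambda$ for $j\le q$. Near $\hat\beta^o$, the penalty is therefore constant on the first $q$ groups and equals $\lambda\|\beta_j\|$ on the others. Expanding $\|r-Xh\|^2$ gives, for all sufficiently small $h$,

$$Q(\hat\beta^o+h)-Q(\hat\beta^o)=\frac{\|Xh\|^2}{2n}+\sum_{j>q}\big(\lambda\|h_j\|-z_j^{\mathrm T}h_j\big)\ge0. \tag{5}$$

*Step 2: $z$ is small with high probability.* By (A1), (A2) and Pythagoras' theorem, each coordinate of $z$ satisfies

$$n z_{jl}^2\le M\big(\|X\delta\|^2+\|r\|^2\big)=M\|\epsilon\|^2\qquad\text{for every }\epsilon\in\mathbb R^n. \tag{6}$$

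By linearity, $z_{jl}=\sigma\sqrt{M/n}\;u^{\mathrm T}\xi$, where $\xi=\epsilon/\sigma$ and $u$ is a nonrandom vector with $\|u\|\le1$. We have $E\xi_i=0$, and Jensen's inequality gives $|E\xi_i^m|\le1$ for $m\le 2k$. By the multinomial theorem and independence,

$$\frac{E(u^{\mathrm T}\xi)^{2k}}{(2k)!}
=\sum_{m_1+\dots+m_n=2k}\ \prod_{i=1}^n\frac{u_i^{m_i}E\xi_i^{m_i}}{m_i!}
\le\prod_{i=1}^n\Big(1+\sum_{m=2}^{2k}\frac{|u_i|^m}{m!}\Big)
\le\prod_{i=1}^n(1+u_i^2)\le e. \tag{7}$$

For the first inequality, take absolute values and let each $m_i$ range freely over $0,\dots,2k$. The second uses $|u_i|\le1$ and $\sum_{m\ge2}1/m!<1$.

Markov's inequality now gives

$$\Pr\big(|z_{jl}|\ge\lambda/\sqrt D\big)\le e\,(2k)!\Big(\frac{DM\sigma^2}{n\lambda^2}\Big)^k .$$

There are at most $pD$ such events, and Step 1 applies when none occurs. This proves (3). Under (A4) and (4), the signal condition holds for all large $n$ and the right side of (3) tends to zero. ∎

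**Remark 1.** Theorem 1 contains Theorem 1 of Guo et al. (2015). Their rate conditions are printed as

$$\lambda_n=o\big(n^{-(1-(c_2-c_1)/2)}\big),\qquad (p_n/\sqrt n\lambda_n)^{2k}\to0 .$$

The parentheses appear to be misplaced, since the first condition forces $\sqrt n\lambda_n\to0$ and the second forces $\sqrt n\lambda_n\to\infty$. Judging from their proof and from Kim et al. (2008), the intended conditions are

$$\lambda_n=o\big(n^{-(1-(c_2-c_1))/2}\big),\qquad p_n/(\sqrt n\lambda_n)^{2k}\to0 .$$

Either version of each condition implies its counterpart in (4), because $c_1>0$ and $p_n\ge1$.

Random group sizes with $\max_jd_j=O_p(1)$ are also covered, provided the other assumptions hold conditionally on the design. Indeed, (3) with $D=\max_j d_j$ makes the conditional failure probability $o_p(1)$, and bounded convergence applies.

**Remark 2.** Guo et al. phrase the conclusion as $\Pr(\hat\beta=\hat\beta^o)\to1$ for some local minimizer $\hat\beta$. To have $\hat\beta$ defined at every sample point, take $\hat\beta^o$ when it is a local minimizer and a global minimizer otherwise.

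A global minimizer always exists (compare Huang et al., 2021, for the non-grouped case). Given $\beta$, refit the groups with $\|\beta_j\|>a\lambda$ by minimum norm least squares, holding the others fixed. The loss does not increase, and neither does the penalty, which was already maximal on those groups. The fixed groups are bounded and there are finitely many sets of groups, so the new vector lies in a closed ball that does not depend on $\beta$. The minimum of the continuous function $Q$ on that ball is global.

**Remark 3.** The local minimum in Step 1 is strict. Equality in (5) forces $h_j=0$ for $j>q$ and $Xh=0$, so $h=0$ by (A2). Also, for $0<c<c_2$, the choice $\lambda_n=n^{-(1-c)/2}$ satisfies (4) whenever $p_n=o(n^{ck})$. If the moment assumption holds for every $k$, then $p_n$ may grow at any polynomial rate.

## 3. Comparative studies

We first identify the steps that the proof removes, and then examine the assumptions on the errors.

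### 3.1. Earlier proofs

Table 1 compares the proof above with that of Guo et al. (2015), which follows Kim et al. (2008).

**Table 1.** Ingredients of the two proofs.

| Ingredient | Guo et al. (2015) | Section 2 |
|---|---|---|
| Local minimality | Cited second order sufficient conditions | Identity (5) |
| Linear algebra | Two matrices built from the inverse Gram matrix, and their Gram matrices | Pythagoras' theorem, in (6) |
| Tail estimates | Two, at different thresholds | One |
| Growth condition (A3) | Used | Not used |
| Moment bound uniform in $n$ | Needed but not established | Proved in (7) |

The later and related arguments share individual steps with ours. Fan et al. (2014, Theorems 2 and 3) compare both the estimation error and the residual correlations with $\lambda$, but bound the two failure probabilities separately. Their linear regression result concerns the local linear approximation algorithm, with non-grouped predictors and sub-Gaussian errors. Shin and Park (2026) use the non-grouped form of (5) in fixed dimension, where no bound over a growing number of coordinates is needed.

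What we add is the treatment of all groups at once through $z$ and (6). This removes the matrix calculations and the second tail estimate.

### 3.2. The assumptions on the errors

Guo et al. justify their moment bound by the Cauchy–Schwarz inequality. For $\|u\|\le1$, that inequality gives only

$$E(u^{\mathrm T}\epsilon)^{2k}\le E\|\epsilon\|^{2k}\le n^k\sigma^{2k},$$

whereas the union bound needs a constant independent of $n$. The following example shows that moment assumptions alone cannot suffice.

Let $n$ be even and take two groups of size one:

$$X_1=(1,-1,\dots,1,-1)^{\mathrm T},\qquad X_2=(1,\dots,1)^{\mathrm T},\qquad \beta^*=(1,0)^{\mathrm T}.$$

With $\lambda_n=n^{-1/4}$, $c_1=1/4$ and $c_2=1$, conditions (A1)–(A5) and the intended rate conditions hold. Let $\epsilon=sX_2$ with $|s|=1$. Then $\hat\beta^o=\beta^*$, and for small $t>0$,

$$Q\big(\hat\beta^o+(0,st)^{\mathrm T}\big)-Q(\hat\beta^o)=t^2/2-(1-\lambda_n)t<0 .$$

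So $\hat\beta^o$ is never a local minimizer. If $s$ is a fair random sign, the errors are bounded and centered but dependent. If $s=1$, they are bounded and independent but not centered. Stating both assumptions in (1) therefore only makes the usual regression model explicit.

## 4. Conclusion

For independent centered errors with bounded $2k$th moments, we have proved the oracle property of the group SCAD under (A1), (A2), (A4), (A5) and (4). The proof consists of an expansion of the criterion, Pythagoras' theorem, a moment calculation and one union bound. Like the original theorem, the result concerns a local minimizer. It does not assert that the oracle estimator is the global minimizer or that a given algorithm finds it.
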